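# How Many Rounds Does Backpropagation Need? Optimal Bounded-Gain Feedback in Wide Networks with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct feedback propagation (DFP) replaces the sequential backward pass by precomputed products of transposed weights, which is exact for linear networks. We determine how much of the gradient of a *nonlinear* network can be recovered with $r$ sequential matrix products. We allow every feedback circuit with bounded gain and bounded memory per neuron, with arbitrary precomputed weights and nonlinear units. We prove that expanding backpropagation to order $r$ around the mean activation slopes is asymptotically optimal among all of them.

The result holds for each fixed-depth network with bounded, delocalized weights and a sufficiently regular activation. It assumes Gaussian inputs and a Gaussian error direction independent of the hidden weights.

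For MLPs with $H$ hidden layers at Gaussian initialization, we compute the optimal error exactly at infinite width, and then let $H$ grow. With ReLU or LeakyReLU at He initialization, the optimal relative squared error of the per-example gradient tends to $(3/4)^{r+1}$, while that of optimally rescaled DFP tends to 1. For the first layer, $(3+o(1))\ln H$ rounds are necessary and sufficient. With a mean-centered ReLU this threshold becomes $(1/2+o(1))H$, so no circuit in the class can remove more than about half of the backward pass.

## 1 Introduction

Backpropagation (BP) (Rumelhart et al., 1986) sends the output error through the layers one at a time. The resulting wait is called *backward locking* (Jaderberg et al., 2017). Direct feedback alignment (DFA) avoids it by giving each layer its own random projection of the error (Nøkland, 2016), at a substantial cost in accuracy.

Casnici et al. (2026) observed that part of the backward pass can be done in advance. The product of the transposed weights does not depend on the example, so their method, DFP, learns it with local rules that run alongside the forward pass. In a linear network nothing else is needed. In a nonlinear network the activation slopes change with each example, and a gap to BP remains. The authors ask whether including the nonlinearities in the feedback update could narrow it.

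This raises a more basic question. If everything that is independent of the example comes for free, how much of BP is still sequential? An answer must cover more than one algorithm, since a feedback pathway could use weights unrelated to the transposes, nonlinear units, or information about the gradient hidden in the forward activities.

We answer this question for feedback circuits of bounded gain and memory, measuring latency in *rounds* of matrix–vector multiplication. Our contributions are the following.

- **An optimal rule for every number of rounds.** We define iterated direct feedback (IDF), which is direct at $r=0$ and equals BP at $r=H-1$. We prove that its residual is asymptotically orthogonal to the output of every $r$-round circuit. The input and the error direction are Gaussian. The weights need only be bounded and delocalized, and may include skip connections (Section 3, Appendix A.1).
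- **An exact trade-off.** In wide Gaussian MLPs, the optimal relative error at a layer is the probability that a sum of independent Bernoulli variables, one for each higher hidden layer, exceeds $r$ (Section 4.1).
- **Sharp thresholds.** Taking depth to infinity after width, each round removes one quarter of the remaining squared error in a He-initialized ReLU network. Its first layer needs about $3\ln H$ rounds. Centering the activation raises this to about $H/2$ (Section 4.2).

## 2 Background and Related Works

### 2.1 Backpropagation

An MLP with $H$ hidden layers computes $\hat x_\ell=\Theta_{\ell-1}x_{\ell-1}$ and $x_\ell=\phi(\hat x_\ell)$ for $1\le \ell\le H$, followed by a linear readout $\Theta_H$. We stack the pre-activations of all $N$ hidden neurons into one vector, which satisfies

$$\hat x=M^\top\phi(\hat x)+U\xi+b,\qquad \xi\sim\mathcal N(0,I). \tag{1}$$

The term $U\xi+b$ collects the biases and the contribution of a Gaussian input. For an MLP, the only nonzero blocks of $M$ are $M_{\ell,\ell+1}=\Theta_\ell^\top$. We allow any strictly upper triangular $M$ with $H\times H$ blocks, which covers skip connections.

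With $D=\operatorname{diag}\phi'(\hat x)$, BP computes the stacked error signal

$$\delta=Dg,\qquad g=Va+MDg. \tag{2}$$

The gradient of $\Theta_{\ell-1}$ is then $\delta_\ell x_{\ell-1}^\top$. We take the *error direction* $a$ to be standard Gaussian and independent of $\xi$ and of the hidden weights. This covers two situations:

- The readout is Gaussian, $a=\Theta_H^\top e$ for a fixed output error $e$ (up to scale), and $V$ embeds $a$ in the last hidden layer.
- The readout is arbitrary, $V$ applies its transpose, and $a$ is an isotropic output error.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms.

### 2.2 Direct Feedback Propagation

At the equilibrium of its feedback dynamics, DFP delivers to layer $\ell$ of an MLP the signal

$$\delta^{\rm DFP}_\ell=D_\ell\,\Theta_\ell^\top\Theta_{\ell+1}^\top\cdots\Theta_{H-1}^\top a,\qquad a=\Theta_H^\top e. \tag{3}$$

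This keeps the slope of the receiving neuron and replaces all higher slopes by 1.

### 2.3 Related Work

Direct feedback matrices have also been learned from activities (Webster et al., 2021) and from Jacobian estimates (Caillon et al., 2026). A recent preprint builds them from the forward weights and batch-averaged slopes (*Periodic Refresh*, 2026), which is essentially IDF at $r=0$. Synthetic gradients (Jaderberg et al., 2017) and nonlinear DFA (Lin et al., 2026) use small auxiliary networks instead.

The closest multi-round method is Highway-BP (Fagnou et al., 2025). It sorts gradient paths by the number of residual blocks they cross and truncates the sum. IDF applies the same idea around the mean slopes. Parallel scans compute BP exactly in logarithmic depth, but multiply full Jacobians for each example (Wang et al., 2020; Danieli et al., 2023).

These works construct algorithms. Casnici et al. (2026) also bound the deviation of DFP from above, and Baldi & Sadowski (2016) compare learning rules by the information they deliver per operation. Our main contribution is the converse, a lower bound that holds against arbitrary precomputed feedback and matches the algorithm exactly. Depth separations for neural networks (Eldan & Shamir, 2016; Safran, 2026) concern specially constructed functions, and the approximating network is not given the hidden activities.

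The calculations in Section 4 use the standard signal propagation recursions (Cho & Saul, 2009; Poole et al., 2016; Schoenholz et al., 2017) and Gaussian conditioning (Yang, 2020). The ReLU correlation asymptotics are known (Hayou et al., 2019). The constant $1/4$ also appears as the ratio of off-diagonal to diagonal entries of the deep ReLU tangent kernel (Xiao et al., 2020).

## 3 Methodology

We split the slopes into their mean and their fluctuation, $P=\mathbb E_\xi D$ and $\Delta=D-P$, and define

$$\Psi=(I-MP)^{-1}V,\qquad G=(I-MP)^{-1}M. \tag{4}$$

Neither matrix depends on the example. For an MLP, $G_{\ell,s}=\Theta_\ell^\top P_{\ell+1}\cdots P_{s-1}\Theta_{s-1}^\top$ is a direct connection from layer $s$ to layer $\ell<s$. Both matrices can be learned in the manner of DFP:

$$\Psi\leftarrow\Psi-\eta(\Psi-V-MP\Psi),\qquad G\leftarrow G-\eta(G-M-MPG). \tag{5}$$

Since $MP$ is nilpotent, these updates converge geometrically to Equation 4 when $M,V,P$ are frozen and $0<\eta<2$.

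Equation 2 can now be written as $g=\Psi a+G\Delta g$, and $(G\Delta)^H=0$. IDF with $r$ rounds truncates the resulting finite series:

$$\delta^{(r)}=D\sum_{k=0}^{r}(G\Delta)^k\Psi a,\qquad \delta^{(H-1)}=\delta. \tag{6}$$

We compare it with the following class.

**Definition 1** (Feedback circuits)**.** A circuit in $\mathcal C_r(K)$ gives each hidden neuron $i$ a state $z_{j,i}\in\mathbb R^q$, consisting of $q\le K$ registers. It computes

$$z_{0,i}=f_{0,i}\big(0,\hat x_i,\phi'(\hat x_i)\big),\qquad z_{j,i}=f_{j,i}\big((A_jz_{j-1})_i,\hat x_i,\phi'(\hat x_i)\big),\quad 1\le j\le r. \tag{7}$$

The matrices $A_j\in\mathbb R^{qN\times qN}$ have spectral norm at most $K$. The local maps $f_{j,i}:\mathbb R^{q+2}\to\mathbb R^q$ are $K$-Lipschitz and bounded by $K$. The output $F\in\mathbb R^N$ consists of the first register of each $z_{r,i}$.

In one round, every neuron may hear from every other neuron in any layer. The circuit may be chosen with full knowledge of the weights, the input distribution and $a$. Only the example $\xi$ is unknown in advance. Broadcasting the error is therefore free, and direct feedback methods use zero rounds.

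Two quantities control the theorem. The *localization*

$$\mu=\frac1N\Big(1+\sum_{i,j}G_{ij}^4\Big) \tag{8}$$

is small when few pairs of individual neurons are strongly coupled. It is of order $1/N$ if the entries of $G$ are of order $N^{-1/2}$.

The second quantity accounts for a kink of $\phi$ at zero. We set $\beta(\tau)=0$ if $\phi'$ is continuous, and $\beta(\tau)=N^{-1}\sum_i\mathbb P_\xi(|\hat x_i|\le\tau)$ otherwise. At the kink, $\phi'(0)$ is either one-sided derivative.

**Theorem 1** (Optimality of IDF)**.** *There are constants $C,c>0$, depending only on $H$, with the following property. Let $K\ge2$, and let $M,U,V$ be fixed matrices of norm at most $K$. Let $\phi$ be $K$-Lipschitz, with $\phi'$ being $K$-Lipschitz on each of $(-\infty,0)$ and $(0,\infty)$. Let $\xi$ and $a$ be independent standard Gaussian vectors. Then, for $0\le r\le H-1$ and $0<\tau\le1$,*

$$\mathbb E_a\sup_{F\in\mathcal C_r(K)}\frac1N\,\mathbb E_\xi\Big|\,|\delta-F|^2-|\delta-\delta^{(r)}|^2-|\delta^{(r)}-F|^2\Big|\;\le\;K^C\big(\mu\tau^{-C}+\tau+\beta(\tau)\big)^c. \tag{9}$$

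*The same bound holds when all vectors are restricted to a fixed set of neurons, such as one layer. Conversely, for each $\lambda\ge1$, clipping the signals of IDF gives a circuit $F\in\mathcal C_r(K^C\lambda)$ with $\mathbb E_a\mathbb E_\xi|F-\delta^{(r)}|^2\le K^CN/\lambda^2$.*

Consider networks with fixed $H$ and $K$, and with $\mu\to0$. The right side of Equation 9 can be made to vanish if $\phi'$ is continuous, or more generally if $\lim_{\tau\to0}\limsup\beta(\tau)=0$. Up to $o(N)$, the squared error of any circuit is then the squared error of IDF plus the circuit's squared distance from IDF. Thus IDF is optimal, and every optimal circuit has asymptotically the same output.

The proof, in Appendix A.1, rests on a counting principle. Under Gaussian integration by parts, each centered factor $\Delta$ must be paired with another factor that depends on the example. Delocalization suppresses pairings between two of the $\Delta$'s, and the randomness of $a$ suppresses pairings with the forward pass. Each round of the circuit can absorb at most one of the remaining factors. Terms of order $k>r$ in Equation 6 are therefore out of reach.

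**Algorithm 1** Iterated direct feedback

1. Update $\Psi$ and $G$ by Equation 5, estimating $P$ from past slopes *(independent of the current example)*.
2. Run the forward pass, and set $\Delta=D-P$.
3. Broadcast $g^{(0)}=\Psi a$.
4. For $j=1,\dots,r$, set $g^{(j)}=g^{(0)}+G\Delta g^{(j-1)}$ *(parallel across layers)*.
5. Update the forward weights using $\delta^{(r)}=Dg^{(r)}$ *(parallel across layers)*.

Our results concern the equilibrium values in Equation 4.

## 4 Results

We first compute the optimal error at initialization, then study its dependence on depth. Finally, we extend Theorem 1 to perturbed weights and to output errors that depend on the input.

### 4.1 Gradient alignment

A *Gaussian MLP* has no biases, and its input and hidden layers have width $n$. The entries of $\Theta_0,\dots,\Theta_{H-1}$ are independent $\mathcal N(0,\sigma^2/n)$, the input is $x_0=\xi/\sigma$, and $g_H=a$. The activation is fixed, non-constant, and as in Theorem 1.

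Define covariance matrices by $\Sigma_1=I_2$ and $\Sigma_{\ell+1}=\sigma^2\,\mathbb E[\phi(Z)\phi(Z)^\top]$, where $Z=(Z_\ell,Z_\ell')\sim\mathcal N(0,\Sigma_\ell)$. This pair models one neuron's pre-activations on two independent inputs. Set

$$v_\ell=\mathbb E\,\phi'(Z_\ell)^2,\qquad p_\ell=1-\frac{\mathbb E\,\phi'(Z_\ell)\phi'(Z'_\ell)}{v_\ell},\qquad T_\ell=\sum_{s=\ell+1}^{H}B_s, \tag{10}$$

where the $B_s$ are independent Bernoulli$(p_s)$ variables. The correlation in $\Sigma_\ell$ is nonnegative by induction, so $p_\ell\in[0,1]$. It is the fraction of the mean squared slope that varies across examples.

**Theorem 2** (Exact trade-off)**.** *Fix $H$, $\phi$ and $\sigma$. There is $c=c(H)>0$ such that, for a Gaussian MLP and any $K_n\to\infty$ with $K_n\le n^c$,*

$$\inf_{F\in\mathcal C_r(K_n)}\frac{\mathbb E_\xi|\delta_\ell-F_\ell|^2}{\mathbb E_\xi|\delta_\ell|^2}\;\longrightarrow\;\mathbb P(T_\ell>r) \tag{11}$$

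*in probability as $n\to\infty$, for all $1\le\ell\le H$ and $0\le r\le H-1$. IDF attains this limit, and its squared cosine with $\delta_\ell$ tends to $\mathbb P(T_\ell\le r)$. The squared cosine of DFP tends to $\prod_{s=\ell+1}^H(\mathbb E\,\phi'(Z_s))^2/v_s$.*

The lower bound thus survives even when the gain and memory of the circuit grow as a small power of the width.

For example, at the first of four hidden ReLU layers, the limiting squared cosine of DFP is $0.125$. The optimal values with $0,1,2,3$ rounds are approximately $0.28$, $0.73$, $0.96$ and $1$.

### 4.2 Dependence on depth

**Corollary 3** (Round thresholds)**.** *In the setting of Theorem 2, let $n\to\infty$ and then $H\to\infty$.*

*(a) Let $\phi(t)=\max(t,\alpha t)$ with $0\le\alpha<1$, and let $\sigma^2=2/(1+\alpha^2)$. For fixed $r$, the optimal relative squared error of the whole vector $\delta$ tends to*

$$(3/4)^{r+1}. \tag{12}$$

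*That of DFP tends to 1, even after optimal rescaling of each layer. With $r=\lfloor3\ln H+z\sqrt{3\ln H}\rfloor$ rounds, the optimal error at the first layer tends to $\mathbb P(\mathcal N(0,1)>z)$.*

*(b) Let $\phi(t)=\max(t,0)-1/\sqrt{2\pi}$ and $\sigma^2=2\pi/(\pi-1)$, and let $\epsilon>0$. The optimal error at the first layer is at least $1-e^{-2\epsilon^2(H-1)}$ if $r\le(\frac12-\epsilon)(H-1)$. It is at most $e^{-2\epsilon^2(H-1)}$ if $r\ge(\frac12+\epsilon)(H-1)$. At $r=0$, DFP is optimal up to rescaling of each layer.*

In part (a), $|x_\ell|^2/n$ has the same limit in every layer. Equation 12 is therefore also the relative error of the per-example gradient of the hidden weights.

The two parts give opposite answers to the question of Casnici et al. (2026). In a plain ReLU network, putting the mean slopes into the feedback raises the recovered fraction of the squared gradient from $O(1/H)$ to $1/4$, and no zero-round circuit does better. In the centered network, no change to the feedback matrices improves on the alignment of DFP, and progress requires more rounds.

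### 4.3 Trained weights and input-dependent errors

Delocalization survives large changes to the weights.

**Proposition 4** (Stability of delocalization)**.** *Fix $K$, and draw a Gaussian MLP with weights $\Theta$. With probability tending to 1, the following holds simultaneously for all weights $\Theta'$ of spectral norm at most $K$ and all input distributions:*

$$\mu(\Theta')\le\frac Cn\Big(\log^2n+\sum_{\ell=1}^{H-1}\|\Theta'_\ell-\Theta_\ell\|_F^2\Big), \tag{13}$$

*where $C$ does not depend on $n$.*

The condition $\mu\to0$ therefore holds along any training trajectory that keeps the spectral norms bounded and moves the hidden weights by $o(\sqrt n)$ in Frobenius norm.

In training, the output error $e$ depends on the input and the label. With a fixed number of outputs, this does not affect the conclusion.

**Proposition 5** (Input-dependent errors)**.** *In Theorem 1, let $V$ be the embedding of the last hidden layer. Let $a=\Theta_H^\top e$, where $\Theta_H$ has $d$ rows and independent standard Gaussian entries. Let the local maps take $e$ as an additional argument, remaining $K$-Lipschitz. Then Equation 9 holds with $\mathbb E_a\sup_F\mathbb E_\xi$ replaced by $\mathbb E_{\Theta_H}\sup_F\mathbb E_\xi\sup_{|e|\le1}$, and with $C,c$ depending also on $d$.*

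## 5 Discussion and Future Work

Our results concern the accuracy of per-example gradients, and make no claim about test accuracy. The constants deteriorate with depth, so the width must grow first. The behavior of centered activations suggests a reason why direct feedback struggles in batch-normalized networks, but we do not analyze batch normalization.

The lower bound depends on the circuit model. A parallel scan escapes it by storing an $n\times n$ Jacobian per layer and example, which needs order $n$ registers per neuron. We also count every matrix product applied to the activities, including those that hardware could overlap with the forward pass.

The main open case is a trained readout with few outputs. The error direction is then correlated with the hidden weights, and the forward activities may carry information about the gradient that Theorem 1 does not account for. Non-Gaussian data are a second open case.

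Finally, IDF spends extra arithmetic to reduce latency. For an MLP, $G$ has $H(H-1)/2$ blocks, so a round costs about $H/2$ times the arithmetic of a backward pass. If layers $\ell$ and $s$ lie in opposite halves of a dyadic interval, then $G_{\ell,s}$ factors through its midpoint. Two stages per round therefore reduce the number of blocks to $O(H\log H)$.

## 6 Conclusion

For wide delocalized networks with Gaussian inputs and error directions, the BP signal splits into asymptotically orthogonal components, indexed by the number of fluctuating slopes they contain. A bounded feedback circuit with $r$ rounds can compute the components of order at most $r$, and cannot correlate with the others. At Gaussian initialization this determines the cost of removing backward locking: the first layer needs logarithmically many rounds in a plain ReLU network, and half the depth in a centered one.

## A Appendix

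### A.1 Optimality of iterated direct feedback

We first prove two estimates for products of matrices. We then establish orthogonality for smooth networks and circuits, and finally remove the smoothness assumption.

**Conventions.** We write $X\lesssim Y$ for $X\le K^CY$. The constants $C,c>0$ depend only on $H$ and may change from line to line. Nilpotency gives $\|G\|,\|\Psi\|\lesssim1$. The left side of Equation 9 is therefore $\lesssim1$, and we may assume that the bracket on its right side is at most 1. In particular, $\mu\le1$.

The symbol $\mathbb E$ averages over all Gaussian variables other than $a$. We write $J_s$ for the Jacobian of a function $s$, and $\circ$ for the entrywise product. We use three kinds of $N\times N$ matrices:

- A *link* is a non-random matrix of norm $\lesssim1$.
- A *gate* is a matrix $\operatorname{diag}(s)$, where $s$ is a smooth function of a standard Gaussian vector with $|s|_\infty\lesssim1$ and $\|J_s\|\lesssim1$. It is *centered* if $\mathbb Es=0$.
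- A *word* is a product of at most $C$ links and gates.

For a random matrix $X$, define

$$[X]_p=\Big(\frac1N\,\mathbb E\sum_{i,j}|X_{ij}|^p\Big)^{1/p}.$$

If $\|X\|\lesssim1$, then $[X]_2\lesssim1$ and $[X]_4^2\lesssim[X]_2$. We call $X$ *flat* if $[X]_4\lesssim\mu^c$. By Equation 8, $G$ is flat.

The rows and columns of a matrix $Y$ have length at most $\|Y\|$. Cauchy–Schwarz therefore gives

$$\sum_{l,i}\Big(\sum_mY_{lm}^2X_{mi}^2\Big)^2\le\|Y\|^2\sum_{l,i,m}Y_{lm}^2X_{mi}^4\le\|Y\|^4\sum_{m,i}X_{mi}^4. \tag{14}$$

We use two classical facts about Lipschitz functions $h,h'$ of a standard Gaussian vector $\xi$. The first is Pisier's (1986) inequality

$$\mathbb E|h-\mathbb Eh|^4\le3(\pi/2)^4\,\mathbb E|\nabla h|^4. \tag{15}$$

The second is the covariance identity (Houdré et al., 1998)

$$\operatorname{Cov}(h,h')=\int_0^1\mathbb E\,\langle\nabla h(\xi),\nabla h'(\xi_\rho)\rangle\,d\rho,\qquad \xi_\rho=\rho\xi+\sqrt{1-\rho^2}\,\xi', \tag{16}$$

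where $\xi'$ is an independent copy of $\xi$. All bounds below are uniform in $\rho$.

**Products of gates.** The first lemma says that fewer than $k$ arbitrary gates cannot undo $k$ centered ones. No independence between the gates is assumed.

**Lemma 6.** *Let $0\le j<k\le H$. For links $A_0,\dots,A_j$, gates $S_1,\dots,S_j$ and centered gates $\Delta_1,\dots,\Delta_k$, the word*

$$X=A_jS_j\cdots A_1S_1A_0\;\Delta_kG\cdots\Delta_2G\,\Delta_1G$$

*is flat.*

*Proof.* Say that such a word has type $(j,k)$. We use induction on $j+k$. For each occurrence of a gate $S=\operatorname{diag}(s)$, write $X=Y_SSX_S$. Then

$$\nabla X_{li}=\sum_S\sum_m(Y_S)_{lm}(X_S)_{mi}\nabla s_m. \tag{17}$$

The factor $X_S$ equals $G$ if $S=\Delta_1$. It has type $(0,b-1)$ if $S=\Delta_b$ with $b>1$, and type $(p-1,k)$ if $S=S_p$. In each case it is flat.

The inner sum in Equation 17 has squared length at most $\|J_s\|^2\sum_m(Y_S)_{lm}^2(X_S)_{mi}^2$. Equations 14 and 15 thus give

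$$[X-\mathbb EX]_4\lesssim\sum_S[X_S]_4\lesssim\mu^c.$$

It remains to bound the mean. Write $X=Z\Delta_1G$ and $\Delta_1=\operatorname{diag}(\zeta)$. Since $\zeta$ is centered, $\mathbb E(Z\Delta_1)_{li}=\operatorname{Cov}(Z_{li},\zeta_i)$. For each gate of $Z$, write $Z=Y_SSZ_S$ and set $\Gamma_S=J_s(\xi)J_\zeta(\xi_\rho)^\top$. Equation 16 yields

$$\mathbb EX=\int_0^1\sum_{S\text{ in }Z}\mathbb E\big[Y_S\,(Z_S\circ\Gamma_S)\big]\,G\,d\rho. \tag{18}$$

The sum is empty in the base case $(j,k)=(0,1)$. Otherwise, $Z_S$ equals $G$ if $S=\Delta_2$. It has type $(0,b-2)$ if $S=\Delta_b$ with $b>2$, and type $(p-1,k-1)$ if $S=S_p$. The last type is admissible because $p\le j<k$. Hence every $Z_S$ is flat.

Since $\|\Gamma_S\|\lesssim1$, we obtain

$$[\mathbb EX]_4^2\lesssim[\mathbb EX]_2\lesssim\sup_\rho\sum_S[Z_S]_4[\Gamma_S]_4\lesssim\mu^c.$$

The induction has at most $2H$ steps, so the final constants depend only on $H$. ∎

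In particular, $G(\Delta G)^b$ is flat for every centered gate $\Delta$ and $0\le b\le H$.

The second lemma uses the randomness of the error direction. From now on, $u=\Psi a$.

**Lemma 7.** *If $X$ and $Y$ do not depend on $a$, and $\|Y\|\lesssim1$, then*

$$\mathbb E_a\mathbb E|Xu|^2\lesssim N[X]_2^2,\qquad \mathbb E_a[X\operatorname{diag}(u)Y]_4^4\lesssim[X]_4^4.$$

*Proof.* The first bound follows from $\mathbb E_a|X\Psi a|^2=\|X\Psi\|_F^2$. Given $X$ and $Y$, the $(l,i)$ entry of $X\operatorname{diag}(u)Y$ is a centered Gaussian of variance at most $\|\Psi\|^2\sum_mX_{lm}^2Y_{mi}^2$. Summing the fourth moments and applying Equation 14 to the transposes gives the second bound. ∎

**Orthogonality in the smooth case.** Let $\psi$ and $\gamma$ be smooth scalar functions with $\psi',\psi'',\gamma,\gamma',\gamma''$ bounded by $K$. They play the roles of $\phi$ and $\phi'$. Define

$$y=M^\top\psi(y)+U\xi+b,\qquad \zeta=\gamma(y)-\mathbb E\gamma(y).$$

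A *smooth circuit* is as in Definition 1, except that its local maps are smooth functions of the incoming message and of $y_i$, with all partial derivatives of orders 0, 1 and 2 bounded by $K$.

In the next lemma only, $\Delta$ denotes $\operatorname{diag}(\zeta)$. The proof uses nothing about $G$ and $\Psi$ except their norms and Equation 8.

**Lemma 8.** *Let $r<k\le H-1$. With the supremum taken over smooth circuits with $r$ rounds,*

$$\mathbb E_a\sup_F\,\mathbb E\,|\langle F,(G\Delta)^ku\rangle|\lesssim N\mu^c.$$

*Proof.* Put $t_b=(G\Delta)^bu$ and $h=\langle F,t_k\rangle$. Note that $|F|\lesssim\sqrt N$.

*Step 1: the Jacobians are sums of words.* Nilpotency gives

$$J_y=\sum_{b=0}^{H-1}\big(M^\top\operatorname{diag}\psi'(y)\big)^b\,U,\qquad J_\zeta=\operatorname{diag}\gamma'(y)\,J_y. \tag{19}$$

Thus $y$ has Lipschitz constant $\lesssim1$ as a function of $\xi$. By induction on the rounds, so do all state and message vectors of the circuit. It follows that $\Delta$, $\operatorname{diag}\psi'(y)$ and $\operatorname{diag}\gamma'(y)$ are gates. The same holds for any first partial derivative of the local maps of one round, collected over the neurons.

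Split each circuit matrix into $q^2$ blocks of size $N\times N$, one for each pair of registers. The chain rule then gives

$$J_F^\top=J_y^\top\sum S_0A_1S_1\cdots A_jS_j. \tag{20}$$

Here the $S_p$ are gates, the $A_p$ are links, and each term has $0\le j\le r$. There are at most $(r+1)q^{2r}\lesssim1$ terms.

*Step 2: $h$ concentrates.* We have

$$\nabla h=J_F^\top t_k+\sum_{b=0}^{k-1}J_\zeta^\top(w_b\circ t_b),\qquad w_b=\big((G\Delta)^{k-1-b}G\big)^\top F.$$

Hence $|\nabla h|\lesssim\sqrt N\sum_{b\le k}|t_b|_\infty$, and this bound does not involve $F$. Given $\xi$, the coordinates of $t_b$ are Gaussian with variance $\lesssim1$. Therefore $\mathbb E_a\mathbb E|t_b|_\infty^4\lesssim N$. By Equation 15,

$$\mathbb E_a\sup_F\mathbb E|h-\mathbb Eh|\lesssim N^{3/4}\le N\mu^{1/4}.$$

It remains to bound $\mathbb Eh$. We call a term *negligible* if $\mathbb E_a\sup_F$ of its absolute value is $\lesssim N\mu^c$.

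*Step 3: first integration by parts.* Let $Q=G(\Delta G)^{k-1}$, so that $t_k=Q\operatorname{diag}(u)\zeta$. Then

$$\mathbb Eh=\sum_iu_i\operatorname{Cov}\big((F^\top Q)_i,\zeta_i\big).$$

Apply Equation 16. The derivative of $F^\top Q$ falls either on $Q$ or on $F$.

If it falls on a gate of $Q$, write $Q=Y\Delta X$ with $X=G(\Delta G)^b$. The contribution is

$$\mathbb E\big[F^\top Y(X\circ\Gamma)u\big],\qquad \Gamma=J_\zeta(\xi)J_\zeta(\xi_\rho)^\top.$$

Its absolute value is $\lesssim\sqrt N\,\mathbb E|(X\circ\Gamma)u|$. The matrix $X\circ\Gamma$ depends on neither $a$ nor $F$, and $[X\circ\Gamma]_2\le[X]_4[\Gamma]_4\lesssim\mu^c$. The contribution is negligible by Lemma 7.

If the derivative falls on $F$, the contribution is $\mathbb E\operatorname{tr}\big(Q\operatorname{diag}(u)J_\zeta(\xi_\rho)J_F(\xi)^\top\big)$. By Equation 19, $J_\zeta(\xi_\rho)J_y(\xi)^\top$ is a sum of $H^2$ words $R$, with $UU^\top$ as one of their links. Their gates are functions of the Gaussian vector $(\xi,\xi')$, and they depend on neither $a$ nor $F$. By Equation 20, it suffices to show that

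$$\mathcal T=\mathbb E\operatorname{tr}\big(Q\operatorname{diag}(u)\,R\,S_0A_1S_1\cdots A_jS_j\big),\qquad j\le k-1, \tag{21}$$

is negligible.

For $j=0$, Hölder's inequality on the diagonal gives $|\mathcal T|\lesssim N[Q\operatorname{diag}(u)R]_4$. This is negligible by Lemma 7, since $Q$ is flat.

*Step 4: second integration by parts.* Let $j\ge1$, so that $k\ge2$. Write $Q=Q'\Delta G$ with $Q'=G(\Delta G)^{k-2}$. Cyclicity of the trace gives

$$\mathcal T=\sum_i\operatorname{Cov}(W_{ii},\zeta_i),\qquad W=G\operatorname{diag}(u)\,R\,S_0A_1S_1\cdots A_jS_j\,Q'.$$

Apply Equation 16 to the Gaussian vector $(\xi,\xi')$. Each gate $S$ of $W$, with $W=X_1SX_2$, contributes a term

$$\mathbb E\sum_{i,m}(X_1)_{im}(X_2)_{mi}\Gamma_{mi},\qquad\|\Gamma\|\lesssim1.$$

The factor $\operatorname{diag}(u)$ always belongs to $X_1$. Hence $[X_1]_2\lesssim|u|/\sqrt N$ and $[X_2]_2\lesssim1$. By Hölder's inequality with exponents $2,4,4$, the term is at most

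$$K^CN\min\Big([X_1]_4,\ \frac{|u|}{\sqrt N}[X_2]_4\Big) \tag{22}$$

in absolute value. Since $\mathbb E_a|u|\lesssim\sqrt N$, it is negligible whenever $X_2$ is flat uniformly over circuits. There are three cases.

1. *$S$ is a gate of $R$, or $S=S_0$.* Then $X_1=G\operatorname{diag}(u)R'$, where $R'$ depends on neither $a$ nor $F$. Lemma 7 gives $\mathbb E_a[X_1]_4\lesssim\mu^c$.

2. *$S=S_j$, or $S$ is a gate of $Q'$.* Then $X_2=G(\Delta G)^b$, which is flat.

3. *$S=S_p$ with $1\le p<j$.* Then $X_2=Y\,S_j\,G(\Delta G)^{k-2}$, where $Y=A_{p+1}S_{p+1}\cdots S_{j-1}A_j$ contains $j-1-p\le k-3$ gates. Split $S_j=\mathbb ES_j+(S_j-\mathbb ES_j)$. In the first part, $A_j(\mathbb ES_j)G$ is a link, and the word has type $(j-1-p,\,k-2)$. In the second part, the word has type $(j-1-p,\,k-1)$. Both are flat by Lemma 6.

The bound in Lemma 6 is uniform over links and gates, so it applies however the circuit depends on $a$. All terms are negligible, which proves the lemma. ∎

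**Removing smoothness.** We return to the setting of Theorem 1. Let $\varrho_t$ be a fixed smooth probability density on $[-1,1]$, rescaled to $[-t,t]$. Take $\psi=\phi*\varrho_{\tau^2}$ and $\gamma=\phi'*\varrho_\tau$, and let $\omega^2=\tau+\beta(\tau)$.

Since $|\psi-\phi|\le K\tau^2$, induction over the layers gives $|y-\hat x|\lesssim\tau^2\sqrt N$. Also $|\gamma'|\lesssim1/\tau$. Moreover, $|\gamma(t)-\phi'(t)|\le K\tau$ unless $\phi'$ jumps and $|t|\le\tau$, in which case the difference is at most $2K$. Consequently,

$$\mathbb E|\gamma(y)-\phi'(\hat x)|^2\lesssim N\omega^2. \tag{23}$$

Set $\tilde D=\operatorname{diag}\gamma(y)$ and $\tilde\Delta=\tilde D-\mathbb E\tilde D$, and leave $G$ and $\Psi$ unchanged. Replacing one diagonal factor at a time and using Lemma 7, we get

$$\mathbb E_a\mathbb E\,\big|D(G\Delta)^ku-\tilde D(G\tilde\Delta)^ku\big|^2\lesssim N\omega^2. \tag{24}$$

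Given $F\in\mathcal C_r(K)$, convolve each local map with a Gaussian of standard deviation $\tau$. This changes its values by at most $K\tau\sqrt{q+2}$, and makes its second derivatives $\lesssim1/\tau$. Supply these maps with $(y_i,\gamma(y_i))$ in place of $(\hat x_i,\phi'(\hat x_i))$, and call the output $\tilde F$. Induction over the rounds gives, uniformly in $F$,

$$|F-\tilde F|\lesssim\tau\sqrt N+|\gamma(y)-\phi'(\hat x)|. \tag{25}$$

The vector $\tilde D\tilde F$ is the output of a smooth circuit with $r$ rounds, since $\gamma(y_i)$ can be absorbed in the last local map. Lemma 8 applies to it with $K$ replaced by $(K/\tau)^C$. We combine this with Equations 23–25 by Cauchy–Schwarz, and sum over $r<k\le H-1$:

$$\mathbb E_a\sup_{F\in\mathcal C_r(K)}\frac1N\,\mathbb E|\langle F,\delta-\delta^{(r)}\rangle|\lesssim\tau^{-C}\mu^c+\omega\lesssim\varepsilon^c. \tag{26}$$

Here $\varepsilon=\mu\tau^{-C}+\tau+\beta(\tau)\le1$, with the constants adjusted in the last step.

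**Completing the proof.** Let $\operatorname{cl}$ clip each coordinate to $[-\lambda,\lambda]$. Define

$$\bar g^{(0)}=\operatorname{cl}(u),\qquad \bar g^{(j)}=\operatorname{cl}\big(u+G\Delta\bar g^{(j-1)}\big),\qquad F^\lambda=D\bar g^{(r)}.$$

This is a circuit in $\mathcal C_r(K^C\lambda)$. It has one register, matrices $A_j=G$, and states $\Delta\bar g^{(j)}$ for $j<r$. Its local maps are globally Lipschitz once their slope argument is clipped to $[-K,K]$, which does not change the output.

Clipping is 1-Lipschitz and satisfies $|\operatorname{cl}(t)-t|\le t^2/\lambda$. Given $\xi$, the coordinates of the unclipped $g^{(j)}$ are Gaussian with variance $\lesssim1$. Induction on $j$ therefore gives $\mathbb E_a\mathbb E|F^\lambda-\delta^{(r)}|^2\lesssim N/\lambda^2$, which is the last claim of the theorem.

Applying Equation 26 to $F^\lambda$, with $K^C\lambda$ in place of $K$, we find

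$$\frac1N\,\mathbb E_a\mathbb E|\langle\delta^{(r)},\delta-\delta^{(r)}\rangle|\lesssim\lambda^C\varepsilon^c+\lambda^{-1}. \tag{27}$$

For $\lambda=\varepsilon^{-c/(C+1)}$, the right side is twice a positive power of $\varepsilon$.

The expression inside the absolute value in Equation 9 equals $2\langle\delta^{(r)}-F,\delta-\delta^{(r)}\rangle$, so Equations 26 and 27 prove Equation 9. Setting the output to zero outside a fixed set of neurons keeps a circuit in its class. Doing so for $F$ and $F^\lambda$ proves the restricted version. This completes the proof of Theorem 1. ∎

### A.2 Gaussian networks

In this section, constants may depend on all fixed parameters but not on $n$. Let $\Omega$ be the convex set of weights with $\|\Theta_\ell\|\le3\sigma$ for all $\ell<H$. The standard bound on the norm of a Gaussian matrix gives $\mathbb P(\Omega)\to1$.

**Proof of Proposition 4.** Fix a deterministic diagonal matrix $P$ with entries bounded by the Lipschitz constant of $\phi$. Each nonzero block of $G$ has the form $X=\Theta_\ell^\top Y$, with $Y$ independent of $\Theta_\ell$. Given $Y$, its entries are Gaussian with variance at most $\sigma^2\|Y\|^2/n$. Hence $h(\Theta)=(\sum_{i,j}X_{ij}^4)^{1/4}$ satisfies $\mathbb Eh^4\le C$.

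On $\Omega$, the function $h$ is $C$-Lipschitz for the Frobenius norm. Composing it with the projection onto $\Omega$ gives a globally $C$-Lipschitz function with bounded median. The weights have variance $\sigma^2/n$, so Gaussian concentration gives

$$\mathbb P\big(\Omega\cap\{h>C+t\}\big)\le e^{-cnt^2}.$$

Take $t$ to be a large multiple of $\sqrt{\log n}$, and take a union bound over the at most $(Cn)^{nH}$ matrices $P$ with entries in a grid of spacing $1/n$. On $\Omega$, rounding $P$ to this grid changes $X$ by $O(n^{-1/2})$ in Frobenius norm. Thus, with probability tending to 1, we have $\sum_{i,j}X_{ij}^4\le C\log^2n$ simultaneously for all $P$.

Let $X'$ be the same block formed from $\Theta'$ and the same $P$. Then $\|X'-X\|\le C$, and telescoping gives

$$\sum_{i,j}(X'-X)_{ij}^4\le C\|X'-X\|_F^2\le C\sum_{\ell=1}^{H-1}\|\Theta'_\ell-\Theta_\ell\|_F^2.$$

Choosing $P$ to be the mean slopes of the network $\Theta'$ proves Equation 13. ∎

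We prove Theorem 2 in three steps.

**Applying Theorem 1.** Proposition 4 gives $\mu\le C\log^2n/n$ with probability tending to 1.

Given $x_{\ell-1}$, each coordinate of $\hat x_\ell$ is centered Gaussian with variance $\sigma^2|x_{\ell-1}|^2/n$. Chebyshev's inequality and induction over the layers show that this variance lies within any fixed distance of $(\Sigma_\ell)_{11}>0$, except with probability $O(1/n)$. Hence $\mathbb E_\Theta\beta(\tau)\le C(\tau+1/n)$.

Choose $\tau=n^{-c_1}$ with $c_1=c_1(H)$ small. By Markov's inequality, the bracket in Equation 9 is at most $n^{-c_1/2}$ with probability tending to 1. The right side of Equation 9 then vanishes for $K_n\le n^{c}$, provided $c=c(H)$ is small enough. Markov's inequality over $a$, together with the clipped circuit for $\lambda\to\infty$, gives

$$\frac1n\Big(\inf_{F\in\mathcal C_r(K_n)}\mathbb E_\xi|\delta_\ell-F_\ell|^2-\mathbb E_\xi|\delta_\ell-\delta_\ell^{(r)}|^2\Big)\to0\quad\text{in probability}. \tag{28}$$

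**Computing the components.** For $\mathcal S\subseteq\{\ell+1,\dots,H\}$, define

$$w_{\mathcal S}=D_\ell\Theta_\ell^\top E_{\ell+1}\Theta_{\ell+1}^\top\cdots\Theta_{H-1}^\top E_H\,a,$$

where $E_s=\Delta_s$ for $s\in\mathcal S$ and $E_s=P_s$ otherwise. Expanding Equations 4 and 6 gives $\delta^{(r)}_\ell=\sum_{|\mathcal S|\le r}w_{\mathcal S}$. We claim that, in probability over $(\Theta,a,\xi)$,

$$\frac1n\langle w_{\mathcal S},w_{\mathcal S'}\rangle\to\mathbf 1_{\mathcal S=\mathcal S'}\,\Lambda_\ell\prod_{s\in\mathcal S}p_s\prod_{s>\ell,\ s\notin\mathcal S}(1-p_s),\qquad\Lambda_\ell=\sigma^{2(H-\ell)}\prod_{s=\ell}^Hv_s>0. \tag{29}$$

First, draw $m$ further independent inputs, and replace each $P_s$ by the average $\hat P_s$ of their slopes, also inside $\Delta_s$. Given the weights, $\mathbb E\|\hat P_s-P_s\|_F^2\le Cn/m$. Since $a$ is an independent Gaussian vector, on $\Omega$ this changes $w_{\mathcal S}$ by at most $Cn/m$ in mean square. We may therefore let $n\to\infty$ at fixed $m$, and then let $m\to\infty$.

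Next, we decouple the backward weights from the forward passes. Let $\Pi_s$ project onto the span of the $m+1$ activity vectors of layer $s$. With an independent copy $\Theta_s^*$ of $\Theta_s$, set

$$\tilde\Theta_s=\Theta_s(I-\Pi_s)+\Theta_s^*\Pi_s.$$

Conditionally on the earlier layers, $\tilde\Theta_s$ has the law of $\Theta_s$ and is independent of $\Theta_s\Pi_s$. The latter is the only part of $\Theta_s$ that the forward passes use. The matrices $\tilde\Theta_s$ are therefore independent of each other and of all $m+1$ forward passes.

Moreover, $\mathbb E\|\tilde\Theta_s-\Theta_s\|_F^2\le2\sigma^2(m+1)$. Since $a$ is independent of everything else, replacing $\Theta_s^\top$ by $\tilde\Theta_s^\top$ changes $w_{\mathcal S}$ by $O_{\mathbb P}(1)$.

After these replacements, the inner product can be computed one layer at a time. Let $w,w'$ be vectors of length $O_{\mathbb P}(\sqrt n)$, and let $E,E'$ be bounded diagonal matrices, all independent of $\tilde\Theta_s$. The conditional mean and variance give

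$$\frac1n\langle E\tilde\Theta_s^\top w,E'\tilde\Theta_s^\top w'\rangle=\sigma^2\,\frac{\operatorname{tr}(EE')}n\,\frac{\langle w,w'\rangle}n+O_{\mathbb P}(n^{-1/2}). \tag{30}$$

Similarly, $\langle Ea,E'a\rangle/n=\operatorname{tr}(EE')/n+O_{\mathbb P}(n^{-1/2})$.

It remains to evaluate the traces. Given the previous layer, the neurons of a layer are independent and identically distributed, with Gaussian pre-activations. By the law of large numbers and induction, their covariance on two distinct inputs tends to $\Sigma_s$. Since $\phi'$ is bounded and continuous away from zero, the normalized trace of a product of two slope matrices tends to $v_s$ for equal inputs, and to $v_s(1-p_s)$ for distinct ones. Thus, up to $O(1/m)$,

$$\frac{\operatorname{tr}\hat P_s^2}n\to v_s(1-p_s),\qquad\frac{\operatorname{tr}\hat P_s(D_s-\hat P_s)}n\to0,\qquad\frac{\operatorname{tr}(D_s-\hat P_s)^2}n\to v_sp_s.$$

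Iterating Equation 30 and letting $m\to\infty$ proves Equation 29.

**Completing the proof.** Summing Equation 29 over the subsets gives

$$\frac{|\delta_\ell|^2}n\to\Lambda_\ell,\qquad \frac{|\delta^{(r)}_\ell|^2}n\to\Lambda_\ell\,\mathbb P(T_\ell\le r),\qquad\frac{\langle\delta_\ell,\delta_\ell^{(r)}\rangle}n\to\Lambda_\ell\,\mathbb P(T_\ell\le r).$$

On $\Omega\cap\{|a|^2\le2n\}$ these quantities are bounded uniformly in $\xi$. Their averages over $\xi$ therefore have the same limits in probability. Together with Equation 28, this proves Equation 11 and the claims about IDF.

For DFP, we use Equation 30 with $E,E'\in\{I,D_s\}$, noting that $\operatorname{tr}(D_s)/n\to\mathbb E\phi'(Z_s)$. This gives

$$\frac{|\delta_\ell^{\rm DFP}|^2}n\to\sigma^{2(H-\ell)}v_\ell,\qquad\frac{\langle\delta_\ell^{\rm DFP},\delta_\ell\rangle}n\to\sigma^{2(H-\ell)}v_\ell\prod_{s=\ell+1}^H\mathbb E\phi'(Z_s).$$

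The stated cosine follows, and Theorem 2 is proved. ∎

### A.3 Dependence on depth

**Proof of Corollary 3(a).** All diagonal entries of $\Sigma_\ell$ equal 1. Write the off-diagonal entry as $\cos\theta_\ell$, with $\theta_1=\pi/2$, and set $\nu=(1-\alpha)^2/(1+\alpha^2)$.

Two standard Gaussians with correlation $\cos\theta$ have opposite signs with probability $\theta/\pi$. They also satisfy $\mathbb E[Z_+Z'_+]=(\sin\theta+(\pi-\theta)\cos\theta)/(2\pi)$ (Cho & Saul, 2009). It follows that

$$p_\ell=\frac{\nu\theta_\ell}\pi,\qquad\cos\theta_{\ell+1}=\cos\theta_\ell+\frac\nu\pi(\sin\theta_\ell-\theta_\ell\cos\theta_\ell). \tag{31}$$

The increment is positive on $(0,\pi/2]$, so the angles decrease to 0. They stay positive, because $\phi(Z_\ell)\ne\phi(Z'_\ell)$ with positive probability whenever $\theta_\ell>0$. Taylor expansion gives

$$\theta_{\ell+1}=\theta_\ell-\frac{\nu\theta_\ell^2}{3\pi}+O(\theta_\ell^3),\qquad\text{so}\qquad\frac1{\theta_{\ell+1}}=\frac1{\theta_\ell}+\frac\nu{3\pi}+O(\theta_\ell).$$

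This first yields $\theta_\ell=O(1/\ell)$, and then $1/\theta_\ell=\nu\ell/(3\pi)+O(\log\ell)$. Hence

$$p_\ell=\frac3\ell+O\Big(\frac{\log\ell}{\ell^2}\Big). \tag{32}$$

The mean and variance of $T_1$ are thus both $3\ln H+O(1)$. The Lindeberg central limit theorem gives the claim about the first layer.

For $\ell=\lceil tH\rceil$ with $0<t<1$, we have $\sum_{s>\ell}p_s\to3\ln(1/t)$ and $\max_{s>\ell}p_s\to0$. So $T_\ell$ converges in law to a Poisson variable of mean $3\ln(1/t)$.

Since $\sigma^2v_s=1$, the constants $\Lambda_\ell$ are all equal. IDF is optimal at all layers simultaneously, so the optimal error for the whole vector is $H^{-1}\sum_\ell\mathbb P(T_\ell>r)$. By dominated convergence, this tends to

$$\sum_{k>r}\int_0^1t^3\,\frac{(3\ln(1/t))^k}{k!}\,dt=\sum_{k>r}\frac{3^k}{4^{k+1}}=\Big(\frac34\Big)^{r+1}.$$

For DFP, the squared cosine at layer $\ell$ is $\vartheta^{H-\ell}$, where $\vartheta=(1+\alpha)^2/(2+2\alpha^2)<1$. After optimal rescaling of each layer, its relative error is $1-H^{-1}\sum_\ell\vartheta^{H-\ell}=1-O(1/H)$. ∎

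**Proof of Corollary 3(b).** For a standard Gaussian $Z$, we have $\mathbb E\phi(Z)=0$ and $\sigma^2\mathbb E\phi(Z)^2=1$. Thus $\Sigma_\ell=I_2$ and $p_\ell=1/2$ in every layer, and $T_\ell$ is Binomial$(H-\ell,1/2)$. Hoeffding's inequality gives both bounds. Finally, $\mathbb P(T_\ell=0)=2^{-(H-\ell)}$, which equals the squared cosine of DFP in Theorem 2. ∎

### A.4 Input-dependent errors

**Proof of Proposition 5.** Let $\mathcal D(e)=2\langle\delta^{(r)}-F,\delta-\delta^{(r)}\rangle/N$, with all vectors evaluated at the output error $e$.

For fixed $e\ne0$, the vector $\Theta_H^\top e/|e|$ is standard Gaussian. The signals $\delta$ and $\delta^{(r)}$ are linear in $e$, and the circuit with $e$ fixed belongs to $\mathcal C_r(K)$. Equations 26 and 27 therefore give $\mathbb E_{\Theta_H}\sup_F\mathbb E_\xi|\mathcal D(e)|\lesssim\varepsilon^c$ whenever $|e|\le1$.

As functions of $e$, the signals $\delta$ and $\delta^{(r)}$ have Lipschitz constant $\lesssim\|\Theta_H\|_F$, and $F$ has Lipschitz constant $\lesssim\sqrt N$. On the unit ball, $\mathcal D$ thus has Lipschitz constant $\lesssim1+\|\Theta_H\|_F^2/N$, uniformly in $\xi$ and $F$. The expectation of $1+\|\Theta_H\|_F^2/N$ is at most $1+d$.

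The unit ball has a $t$-net with at most $(3/t)^d$ points. Summing over the net gives

$$\mathbb E_{\Theta_H}\sup_F\mathbb E_\xi\sup_{|e|\le1}|\mathcal D(e)|\lesssim(3/t)^d\varepsilon^c+(1+d)\,t.$$

Choosing $t=\varepsilon^{c/(d+1)}$ completes the proof. ∎
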